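\documentclass[12pt]{amsart}
\usepackage[margin=30mm]{geometry}
\usepackage{amsmath,amssymb,hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\p}{\mathcal{P}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Om}{\Omega}
\newcommand{\om}{\omega}
\newcommand{\eps}{\varepsilon}
\newcommand{\dist}{\operatorname{dist}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}

\title[A critical exponent for contact with the container]{When does an optimal $L^p$-approximation touch its container?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $\Om$ be a smooth planar convex body of positive curvature. Among its convex subsets of a prescribed area close to $|\Om|$, consider those nearest to $\Om$ for the $L^p$ distance between support functions. They touch $\partial\Om$ when $p=1$ and avoid it when $p=\infty$. We show that the transition occurs at $p=5/2$: if $\Om$ is not a disk, the optimal sets are inscribed polygons for $1<p<5/2$ and polygons lying in the interior of $\Om$ for $p>5/2$. We also find sharp asymptotics for the optimal value, the number of sides and the distance to $\partial\Om$.

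The disk is a true exception and has a second critical exponent. Its optimal subsets touch the circle for $p<3/2$ and are regular polygons avoiding it for $p>5/2$. In between, contact is gained and lost infinitely many times as the area increases.
\end{abstract}

\section{Introduction and main results}

When a sensor of limited size has to monitor a region, a basic design question is whether it should reach the walls of that region or keep away from them. We study this question in the geometric model of Fattah, Ftouhi and Zuazua \cite{FFZ}. Given a convex body $\Om\subset\R^2$ and $c\in[0,|\Om|]$, they consider the problem
$$(\p_p):\qquad \sigma_p(c):=\min\big\{\|h_\Om-h_\om\|_{L^p(0,2\pi)}\ \big|\ \om\subset\Om \text{ is compact and convex},\ |\om|=c\big\},$$
where $h_\om$ is the support function of $\om$. The closest earlier results are the following.

\begin{itemize}
\item For finite $p$, solutions exist, and their boundaries are polygonal away from $\partial\Om$ \cite[Theorems 1 and 2]{FFZ}. The latter fact rests on work of Lamboley, Novruzi and Pierre \cite{LN,LNP}. It gives no information on the contact set $\om\cap\partial\Om$, which could be empty or contain arcs.
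\item For $p=1$, one maximizes the perimeter at given area, a type of problem going back to Favard \cite{Fa}. Every free part of the boundary is then a chord of $\Om$ \cite[Section 4.1]{FFZ}. The solutions were determined by Bogosel \cite{Bo} in a disk, and by Ait El Manssour, Fattah and Ftouhi \cite{AFF} in a triangle. Bianchini and Henrot \cite{BH} solved a penalized version in an annulus.
\item The case $p=\infty$ was studied in \cite{FZ}. If the radius of curvature of $\Om$ is bounded away from zero and $c$ is close to $|\Om|$, the solution is an inner parallel set \cite[Section 4.2]{FFZ}, so there is no contact.
\item Sharp asymptotics for the approximation of smooth convex bodies by polygons are classical \cite{MV,Lu}. In that theory one prescribes the number of vertices, and decides beforehand whether they must lie on $\partial\Om$. In $(\p_p)$ both are unknowns.
\end{itemize}

Since the two extreme exponents behave in opposite ways, we ask: \emph{for which $p$ do the solutions of $(\p_p)$ touch the boundary of the container?} To our knowledge this question has not been considered before. We answer it for smooth containers and nearly full areas, except at the critical exponents themselves.

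Throughout the paper, $1<p<\infty$ is fixed and $q=p/(p-1)$. We assume that $h_\Om\in C^3$ and that the radius of curvature $\rho:=h_\Om''+h_\Om$ is positive. We write
$$\eps:=|\Om|-c>0,\qquad S:=\int_0^{2\pi}\rho^q\,d\theta .$$
All our constants come from the strictly convex function
$$K(\tau):=\int_0^1\Big(1+\tau\Big(\frac{s^2}{2}-\frac13\Big)\Big)^p ds,\qquad \tau\in[0,3].$$
Let $\tau_p$ be its minimizer. It is positive because $K'(0)=-p/6$. We set
$$\kappa:=K(\tau_p)^{1/p},\qquad \mu:=1/\tau_p,\qquad a:=\mu-\tfrac13 .$$
The derivative $K'(3)=p(\frac32)^{p-1}\big(\frac1{4p+2}-\frac1{6p-3}\big)$ has the sign of $2p-5$. Therefore $a>0$ if $p>5/2$, whereas
$$a=0,\qquad \mu=\tfrac13,\qquad \kappa=\tfrac32(2p+1)^{-1/p}\qquad\text{if } p\le 5/2 .$$

Our first result gives the optimal value.

\begin{theorem}\label{th:value}
As $\eps\to0$, we have $\sigma_p(|\Om|-\eps)\sim \kappa\, S^{-1/q}\,\eps$.
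\end{theorem}

The main result describes the optimal sets.

\begin{theorem}\label{th:main}
Assume that $\Om$ is not a disk. For $\eps$ small enough, every solution $\om$ of $(\p_p)$ is a polygon, and its number of sides is
\begin{equation}\label{eq:N}
\frac{1+o(1)}{2}\sqrt{\frac{\mu S}{\eps}}\int_0^{2\pi}\rho^{1-q/2}\,d\theta .
\end{equation}
Moreover:
\begin{itemize}
\item If $p<5/2$, all the vertices of $\om$ lie on $\partial\Om$.
\item If $p>5/2$, then $\om$ does not touch $\partial\Om$, and
\begin{equation}\label{eq:dist}
\dist(\om,\partial\Om)=(1+o(1))\,\frac{a\,(\min\rho)^{q-1}}{\mu S}\,\eps .
\end{equation}
\end{itemize}
\end{theorem}

The next result shows that the disk has to be excluded.

\begin{theorem}\label{th:disk}
Let $\Om$ be the unit disk and let $A_N:=\frac N2\sin\frac{2\pi}{N}$ be the area of the inscribed regular $N$-gon.
\begin{enumerate}
\item If $p>5/2$ and $\eps$ is small enough, every solution is a regular polygon concentric with $\Om$ and contained in its interior. Formulas \eqref{eq:N} and \eqref{eq:dist} hold.
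\item If $3/2<p<5/2$, $N$ is large enough and $A_N-N^{-4}\le c\le A_N$, the solutions are the regular $N$-gons of area $c$ concentric with $\Om$. Thus they are inscribed for $c=A_N$, and avoid $\partial\Om$ for the other values of $c$ in this range.
\item If $1<p<3/2$ and $\eps$ is small enough, every solution touches $\partial\Om$.
\end{enumerate}
\end{theorem}

To prove Theorem \ref{th:main}, we look at $h_\Om-h_\om$ on the angular scale $\sqrt\eps$. This leads to a variational problem on the line. Set
$$G(t):=\frac{\mu}{p}\Big(\frac{t}{\kappa\mu}\Big)^p,\qquad V(t):=G(t)-t+\frac{\mu}{q},\qquad L(u):=V(u)-\frac12u'^2 .$$
A \emph{profile} is a bounded continuous function $u:\R\to[0,\infty)$ with $u''\le1$ in the sense of distributions. It is a \emph{ground state} if $\int_IL(u)\le\int_IL(v)$ for every bounded interval $I$ and every profile $v$ equal to $u$ outside $I$.

\begin{theorem}\label{th:ground}
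Every ground state is a translate of $U(x):=a+\frac12\dist(x,2\Z)^2$.
\end{theorem}

A few comments may help to read these statements.
\begin{itemize}
\item Each parabolic arc of $U$ represents a vertex, and $a$ is the rescaled distance from that vertex to $\partial\Om$. Convergence to $U$ does not by itself exclude tiny extra sides or tiny gaps. These are ruled out by a separate argument.
\item When $\rho$ is not constant, sliding the vertices along $\partial\Om$ changes the area to first order, and this determines the marginal cost of area. That mechanism is absent in the disk, where the number of sides being an integer plays a decisive role.
\item Blowing up onto a periodic pattern is in the spirit of \cite{AM}. Our basic inequality uses the unknown function as the variable on each interval of monotonicity, a device familiar from \cite{MM}. Here the gradient term has a negative sign, and it is controlled by the convexity constraint.
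\end{itemize}

\textbf{Outline of the paper:} Section \ref{s:notations} fixes the notation and establishes the basic inequality. The four theorems are proved in Section \ref{s:proofs}; the proof of Theorem \ref{th:ground} comes last and uses only Section \ref{s:notations}. Section \ref{s:conclusion} lists what remains open.

\section{Notations and useful results}\label{s:notations}

\subsection{Notations}
We refer to \cite{Sch} for support functions.
\begin{itemize}
\item A compact convex set $\om\subset\Om$ is described by its \emph{gap} $w:=h_\Om-h_\om$. The gaps form the class $\A$ of continuous $2\pi$-periodic functions with $w\ge0$ and $w''+w\le\rho$. This class is stable under taking the minimum of two functions, which corresponds to taking a convex hull.
\item We put $E(w):=\int_0^{2\pi}w^p$. The formula $|\om|=\frac12\int(h_\om^2-h_\om'^2)$ gives
$$D(w):=|\Om|-|\om|=\int_0^{2\pi}\Big(\rho w+\frac12w'^2-\frac12w^2\Big).$$
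\item We put $m(\eps):=\sigma_p(|\Om|-\eps)^p=\min\{E(w)\mid w\in\A,\ D(w)=\eps\}$. This function is continuous and increasing \cite[Theorem 3 and proof of Proposition 6]{FFZ}.
\item The letter $C$ denotes positive constants independent of $\eps$. Unless stated otherwise, $o(\cdot)$ and $O(\cdot)$ refer to $\eps\to0$ and are uniform over all solutions.
\end{itemize}

If $u\ge0$ and $u''\le r$ on $\R$, with $r>0$, then $0\le u(x)+tu'_\pm(x)+rt^2/2$ for all $t$. Hence
\begin{equation}\label{eq:grad}
u'^2\le 2ru,\qquad\text{and $\sqrt{2u}$ is $\sqrt r$-Lipschitz.}
\end{equation}
This applies to profiles with $r=1$ and to gaps with $r=\max\rho$.

\subsection{The energy of a parabolic arc}
For $b,y\ge0$, define
$$\Phi(b,y):=\int_0^y\Big(V\Big(b+\frac{s^2}2\Big)-\frac{s^2}{2}\Big)ds .$$
This function is $C^1$ on the closed quadrant. We also set $g:=G'(U)$.

\begin{proposition}\label{prop:cell}
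We have $\Phi(b,y)=y\,\phi(b,y)$, where $\phi$ is continuous on $[0,\infty)^2$, tends to $+\infty$ at infinity, vanishes at $(a,1)$ and is positive elsewhere. In particular, $V_0:=\min_{[0,\infty)} V>0$. Moreover:
\begin{enumerate}
\item If $p>5/2$, the Hessian of $\Phi$ at $(a,1)$ is positive definite and $\int_0^1g=1$.
\item If $p\le5/2$, then $g(s)=\frac{4p+2}{3}s^{2p-2}$ on $[0,1]$. Thus $\int_0^1g=\frac{4p+2}{6p-3}>1$ for $p<5/2$.
\item In all cases, $\int_0^1s\,g(s)\,ds<1$.
\end{enumerate}
\end{proposition}

\begin{proof}
Let $\phi(b,y):=\int_0^1\big(V(b+y^2s^2/2)-y^2s^2/2\big)ds$, so that $\phi(b,0)=V(b)$ and $\phi(0,0)=\mu/q$. For $(b,y)\ne(0,0)$, set $t=(b+y^2/3)/\mu$ and $\tau=y^2/(b+y^2/3)\in[0,3]$. Then
\begin{equation}\label{eq:phi}
\phi(b,y)=\mu\Big(\frac{t^p}{p}\,\frac{K(\tau)}{K(\tau_p)}-t+\frac1q\Big).
\end{equation}
By Young's inequality this is nonnegative, and it vanishes only for $(t,\tau)=(1,\tau_p)$, that is, for $(b,y)=(a,1)$. It tends to $+\infty$ with $t$.

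If $p>5/2$, then $(a,1)$ is an interior minimum of $\Phi$, so $0=\partial_b\Phi(a,1)=\int_0^1g-1$. Near this point $(t,\tau)$ are smooth coordinates, in which the Hessian of \eqref{eq:phi} at the minimum is diagonal with positive entries. This gives (1), and (3) follows. If $p\le5/2$, then $G(t)=\frac{2p+1}{3p}(2t)^p$. This gives (2) and $\int_0^1sg=\frac{2p+1}{3p}<1$.
\end{proof}

\subsection{An inequality on intervals of monotonicity}
Let $u\ge0$ be bounded and Lipschitz on an open interval $I$, with $u''\le1$. Its one-sided derivatives satisfy $u'_+\le u'_-$, and the sets $\{u'_+>0\}$ and $\{u'_-<0\}$ are open and disjoint. We call their components the \emph{branches} of $u$. Outside the branches we have $u'=0$ almost everywhere, hence $L(u)\ge V_0$.

A branch $B$ is \emph{inner} if it is relatively compact in $I$. We then set
$$b:=\inf_Bu,\qquad Z:=\sqrt{2(u-b)},\qquad y:=\sup_BZ .$$
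The endpoint of $B$ where $u=b$ is its \emph{bottom}, and the other one is its \emph{top}. We say that $B$ is \emph{$\eta$-regular} if it is inner and $|b-a|+|y-1|+\big||B|-y\big|\le\eta$.

\begin{proposition}\label{prop:branch}
On an inner branch $B$, we have $|u'|\le|B|$, $|Z'|\le1$, $\int_B|Z'|=y$ and
\begin{equation}\label{eq:branch}
\int_BL(u)\ge\Phi(b,y)+V_0(|B|-y)\ge0 .
\end{equation}
At its bottom, $u'_+\le0\le u'_-$. Moreover, for each $\eta>0$ there is $V_\eta>0$, depending only on $p$ and $\eta$, such that for bounded $I$
\begin{equation}\label{eq:interval}
\int_IL(u)\ge V_\eta\,|I\setminus I_\eta|-\|u\|_\infty\|u'\|_\infty ,
\end{equation}
where $I_\eta$ is the union of the $\eta$-regular branches. For a periodic profile, regarded as a function on a circle $I$, the last term can be omitted.
\end{proposition}

\begin{proof}
By symmetry, assume that $u$ increases on $B$, and let $x_0$ be the bottom. By right continuity, $u'_+(x_0)=0$. For $x\in B$ and $s\in[x_0,x]$ we have
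$$u'_+(s)\ge\max\{0,\ u'_+(x)-(x-s)\}.$$
Taking $s=x_0$ gives $u'_+(x)\le x-x_0$. Integrating in $s$ then gives $u(x)-b\ge u'_+(x)^2/2$. Since $u'=ZZ'$, this means that $0\le Z'\le1$. Now
\begin{equation}\label{eq:identity}
L(u)=\Big(V\Big(b+\frac{Z^2}{2}\Big)-\frac{Z^2}2\Big)Z'+(1-Z')\Big(V(u)+\frac{Z^2Z'}2\Big),
\end{equation}
and integration yields \eqref{eq:branch}.

Suppose that $B$ is inner but not $\eta$-regular. If $|b-a|+|y-1|>\eta/2$, then $\phi(b,y)$ is bounded below by a positive constant. Otherwise $y\le1+\eta$ and $|B|-y\ge\eta/2$. In both cases \eqref{eq:branch} gives $\int_BL(u)\ge V_\eta|B|$ for a suitable $V_\eta\in(0,V_0]$. Finally, at most two branches are not inner. On each of them $u$ is monotone, so $\int_BL(u)\ge V_0|B|-\frac12\|u\|_\infty\|u'\|_\infty$. Summing gives \eqref{eq:interval}. In the periodic case all branches are inner.
\end{proof}

\section{Proofs of Theorems \ref{th:value}, \ref{th:main}, \ref{th:disk} and \ref{th:ground}}\label{s:proofs}

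\subsection{Proof of Theorem \ref{th:value}}
We prove a more precise statement, which also locates the lost area and the energy.

\begin{proposition}\label{prop:value}
We have $m(\eps)\sim\kappa^pS^{1-p}\eps^p$. The gap $w$ of a solution satisfies $\|w\|_\infty=o(\eps^{2/3})$ and $\|w'\|_\infty=o(\eps^{1/3})$, and both measures
$$\frac1\eps\Big(\rho w+\frac12w'^2\Big)d\theta\qquad\text{and}\qquad\frac{w^p}{m(\eps)}\,d\theta$$
converge weakly to $S^{-1}\rho^q\,d\theta$.
\end{proposition}

\begin{proof}
\textbf{\textit{Upper bound.}} Fix a smooth $2\pi$-periodic function $r$ with $0<r<\rho$. For a large integer $N$, let
$$\psi(\theta):=t^{-1/2}\int_0^\theta r^{1-q/2},\qquad w_N:=t\,r^{q-1}\,U(\psi),$$
where $t=t_N$ is chosen so that $\psi(2\pi)=2N$. We have $w_N''+w_N\le r+O(\sqrt t)$, so $w_N\in\A$ for large $N$. Also $w_N'^2=t\,r^qU'(\psi)^2+O(t^{3/2})$. The mean values of $U+\frac12U'^2$ and $U^p$ are $\mu$ and $(\kappa\mu)^p$. Hence, as $N\to\infty$,
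$$D(w_N)\ge(1+o(1))\,\mu t\int r^q,\qquad E(w_N)=(1+o(1))(\kappa\mu t)^p\int r^q .$$
Since $m$ is increasing and $t_{N+1}/t_N\to1$, we get $\limsup\eps^{-p}m(\eps)\le\kappa^p(\int r^q)^{1-p}$. Letting $r\to\rho$ gives the bound $\kappa^pS^{1-p}$.

\textbf{\textit{Size of the gap.}} Let $M=\|w\|_\infty$. By \eqref{eq:grad}, $w\ge M/2$ on an arc of length $\sqrt M/C$. Thus $M^{p+1/2}\le C\eps^p$. As $p>1$, we obtain $M=o(\eps^{2/3})$, and then $\|w'\|_\infty=o(\eps^{1/3})$ by \eqref{eq:grad}.

\textbf{\textit{Lower bound.}} Let $I$ be an arc, $r=\sup_I\rho$ and $t>0$. We apply \eqref{eq:interval} to $u(x)=w(\delta x)/(r\delta^2)$ on $I/\delta$, where $\mu r\delta^2=t$. This gives
$$\int_I\Big(rw+\frac12w'^2\Big)\le r\Big(\frac{t^{1-p}}{p\kappa^p}\int_Iw^p+\frac tq|I|\Big)+\|w\|_\infty\|w'\|_\infty .$$
Taking the infimum over $t$, we find
\begin{equation}\label{eq:arc}
\int_I\Big(\rho w+\frac12w'^2\Big)\le\frac{\sup_I\rho}{\kappa}\,|I|^{1/q}\Big(\int_Iw^p\Big)^{1/p}+o(\eps).
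\end{equation}
Along a subsequence, $\eps^{-1}(\rho w+\frac12w'^2)d\theta$ and $\eps^{-p}w^pd\theta$ converge weakly to measures $\nu_1$ and $\nu_2$. The first has mass $1$, because $\int w^2=o(\eps)$. The second has mass at most $\kappa^pS^{1-p}$. By \eqref{eq:arc},
$$\nu_1(I)\le\kappa^{-1}(\sup_I\rho)\,|I|^{1/q}\nu_2(I)^{1/p}$$
for all arcs whose endpoints are not atoms. Summing over disjoint arcs with H\"older's inequality shows that $\nu_1$ has a density $f_1$. By differentiation, $f_1\le\kappa^{-1}\rho f_2^{1/p}$ almost everywhere, where $f_2$ is the density of the absolutely continuous part of $\nu_2$. Therefore
$$1\le\kappa^{-1}\int\rho f_2^{1/p}\le\kappa^{-1}S^{1/q}\Big(\int f_2\Big)^{1/p}\le1 .$$
Equality holds throughout. So $\nu_2$ is absolutely continuous with mass $\kappa^pS^{1-p}$, and both $f_1$ and $f_2$ are proportional to $\rho^q$.
\end{proof}

\subsection{Proof of Theorem \ref{th:main}}
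We introduce
\begin{equation}\label{eq:scales}
\lambda:=p\kappa^p\Big(\frac\eps S\Big)^{p-1},\qquad \delta(\theta):=\Big(\frac{\eps\,\rho(\theta)^{q-2}}{\mu S}\Big)^{1/2}.
\end{equation}
Then $\lambda\sim p\,m(\eps)/\eps$, and
\begin{equation}\label{eq:G}
(\rho\delta^2t)^p=\lambda\rho^2\delta^2\,G(t)\qquad\text{for all } t\ge0 .
\end{equation}
In this subsection $\Om$ is not a disk, that is, $\rho$ is not constant. This assumption enters only through the next proposition, which says that the asymptotic formula for $m$ can be differentiated.

\begin{proposition}\label{prop:price}
If $\eps\to0$ and $\eps'/\eps\to1$, then $m(\eps')-m(\eps)=(1+o(1))\lambda\,(\eps'-\eps)$.
\end{proposition}

\begin{proof}
Choose a sign $\pm$ and a smooth periodic function $\xi$ with
$$(3q-2)\int_0^{2\pi}\xi\rho'\rho^{q-1}=\pm S .$$
Put $\beta_0:=-2\xi'-\xi\rho'/\rho$. Fix a small $\eta>0$ and a smooth periodic $\beta$ with $\beta_0-\eta<\beta<\beta_0$. Given the gap $w$ of a solution, define for small $t\ge0$
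$$\chi(\theta):=\theta+t\xi(\theta),\qquad w_t:=(1+t\beta)\,w\circ\chi\ \ge0 .$$
From $w''+w\le\rho$ we get
$$w_t''+w_t\le(1+t\beta)\chi'^2\,\rho\circ\chi+C_\eta\, t\,(\|w\|_\infty+\|w'\|_\infty).$$
As $t\to0$, the first term on the right is $\rho+t\rho(\beta-\beta_0)+o(t)$, uniformly in $\theta$. Since $w$ and $w'$ tend uniformly to $0$ with $\eps$, we have $w_t\in\A$ for $\eps$ and $t$ small.

The change of variable $\chi$ shows that $D(w_t)$ and $E(w_t)$ are $C^1$ in $t$. At $t=0$,
\begin{align*}
\frac{d}{dt}D(w_t)&=\int\Big(\beta-\xi'-\xi\frac{\rho'}{\rho}\Big)\rho w+\int(2\beta+\xi')\frac{w'^2}2+o(\eps),\\
\frac{d}{dt}E(w_t)&=\int(p\beta-\xi')\,w^p ,
\end{align*}
where $o(\eps)$ collects the terms in $ww'$ and $w^2$. In the first line, both coefficients equal $-3\xi'-2\xi\rho'/\rho+O(\eta)$. In the second, the coefficient is $-(2p+1)\xi'-p\xi\rho'/\rho+O(\eta)$. We now use Proposition \ref{prop:value} together with the identities
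$$\int\xi'\rho^q=-q\int\xi\rho'\rho^{q-1},\qquad (2p+1)q-p=p(3q-2).$$
They give
$$\frac{d}{dt}D(w_t)=\eps\big(\pm1+O(\eta)+o(1)\big),\qquad\frac{d}{dt}E(w_t)=p\,m(\eps)\big(\pm1+O(\eta)+o(1)\big).$$

We have $m(D(w_t))\le E(w_t)$, with equality at $t=0$, and $\eta$ is arbitrary. The sign $+$ thus shows that the upper right Dini derivative of $m$ at $\eps$ is at most $(1+o(1))\lambda$. The sign $-$ shows that its lower left Dini derivative is at least $(1-o(1))\lambda$. These bounds hold at every small $\eps$ and $m$ is continuous, so they pass to the difference quotients.
\end{proof}

Consequently, if $w$ is the gap of a solution and $\tilde w\in\A$ satisfies $D(\tilde w)-\eps=o(\eps)$, then
\begin{equation}\label{eq:quasi}
E(\tilde w)-E(w)\ge m(D(\tilde w))-m(\eps)=(1+o(1))\,\lambda\,\big(D(\tilde w)-\eps\big).
\end{equation}
The error is relative to $D(\tilde w)-\eps$. Hence \eqref{eq:quasi} remains useful for arbitrarily small perturbations.

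\begin{proposition}\label{prop:blowup}
The gap of a solution satisfies $\|w\|_\infty\le C\eps$. Consider any sequence $\eps\to0$, with solutions $\om$ and angles $\theta_\eps$, and put $r=\rho(\theta_\eps)$, $\delta=\delta(\theta_\eps)$. Along a subsequence, the functions $x\mapsto w(\theta_\eps+\delta x)/(r\delta^2)$ converge locally uniformly to a translate of $U$.
\end{proposition}

\begin{proof}
\textbf{\textit{Uniform bound.}} Let $w$ attain its maximum $M$ at $\theta_0$. The point of $\partial\Om$ with normal angle $\theta_0$ has gap $w_0(\theta)=\int_{\theta_0}^\theta\rho(s)\sin(\theta-s)ds$, which is comparable to $1-\cos(\theta-\theta_0)$. Take $\tilde w=\min(w,w_0)$. It differs from $w$ only on an arc of length $C\sqrt M$. By \eqref{eq:grad} and Proposition \ref{prop:value},
$$|D(\tilde w)-\eps|\le CM^{3/2}=o(\eps).$$
On an arc of length $\sqrt M/C$ we have $w\ge M/2$ and $w_0\le M/4$, so $E(w)-E(\tilde w)\ge M^{p+1/2}/C$. Now \eqref{eq:quasi} gives $M^{p-1}\le C\lambda$, that is, $M\le C\eps$.

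\textbf{\textit{Local coordinates.}} Let $\mathbf n=(\cos\theta_\eps,\sin\theta_\eps)$ and $\mathbf t=(-\sin\theta_\eps,\cos\theta_\eps)$. Place the origin at the point of $\partial\Om$ with normal $\mathbf n$, and write the points of the plane as $r\delta X\,\mathbf t+r\delta^2Y\,\mathbf n$. To a compact convex set $Q$ we attach the convex function
$$f_Q(x):=\max_{(X,Y)\in Q}(xX+Y)=\frac{\sqrt{1+\delta^2x^2}}{r\delta^2}\,h_Q(\theta_\eps+\arctan\delta x).$$
We have $f_\Om(0)=f_\Om'(0)=0$ and
$$f_\Om''(x)=r^{-1}\rho(\theta_\eps+\arctan\delta x)(1+\delta^2x^2)^{-3/2}.$$
So $f_\Om\to x^2/2$ in $C^2_{\rm loc}$. Put $u_\eps:=f_\Om-f_\om$. By the uniform bound and the convexity of $f_\om$, a subsequence of $u_\eps$ converges locally uniformly to a profile $u$. The functions in the statement have the same limit.

Fix $R>0$. Any convex function $\tilde f\le f_\Om$ equal to $f_\om$ outside $[-R,R]$ defines a convex set $\tilde\om\subset\Om$, whose support function is that of $\om$ in all the other directions. Put $\tilde u:=f_\Om-\tilde f$. The area formula and an integration by parts give
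$$\Delta:=\frac{|\om|-|\tilde\om|}{r^2\delta^3}=\frac12\int(\tilde f'^2-f_\om'^2)=\int\Big(f_\Om''\,(\tilde u-u_\eps)+\frac{\tilde u'^2-u_\eps'^2}{2}\Big).$$
This is the loss of area in the coordinates $(X,Y)$. It is bounded, and $\delta^3=o(\eps)$. By \eqref{eq:G}, inequality \eqref{eq:quasi} becomes
\begin{equation}\label{eq:local}
\int_{-R}^R\frac{G(\tilde u)-G(u_\eps)}{(1+\delta^2x^2)^{1+p/2}}\,dx\ge(1+o(1))\,\Delta .
\end{equation}

\textbf{\textit{The limit is a ground state.}} Let $v$ be a profile equal to $u$ outside $[-R+1,R-1]$, and let $F=x^2/2-v$. Let $\ell_\pm$ be affine functions supporting $f_\om$ at $\pm R$. Define
$$\eta_\eps:=\|f_\Om-x^2/2\|_{L^\infty(-R,R)}+\|f_\om-(x^2/2-u)\|_{L^\infty(-R,R)}\longrightarrow0 .$$
Take $\tilde f=\max(\ell_-,\ell_+,F-\eta_\eps)$ on $[-R,R]$ and $\tilde f=f_\om$ elsewhere. This function is continuous and is supported by $\ell_\pm$ at $\pm R$, so it is convex. It also satisfies $\tilde f\le f_\Om$. Every limit point of $\ell_\pm$ supports $F$, hence $\tilde f\to F$. For convex functions, locally uniform convergence implies locally bounded convergence of the derivatives almost everywhere. Passing to the limit in \eqref{eq:local} therefore gives $\int_{-R}^RL(v)\ge\int_{-R}^RL(u)$. We conclude by Theorem \ref{th:ground}.
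\end{proof}

We now pass from the limit to the exact shape of $\om$. Keep the subsequence above. After shifting $\theta_\eps$ by at most $\delta$, which changes $r$ and $\delta$ by factors $1+o(1)$, we may assume that $u_\eps\to U$. Then
$$f_\om(x)\longrightarrow 2jx-2j^2-a\qquad\text{on }[2j-1,2j+1],\quad j\in\Z .$$
Call \emph{support point at $x$} a point of $\om$ maximizing $xX+Y$. For fixed $x\in(2j-1,2j+1)$, the support points converge to $(2j,-2j^2-a)$. Choose a support point $z_j=(X_j,Y_j)$ at $x=2j$.

\begin{proposition}\label{prop:exact}
Fix $j\in\Z$. Far enough along the subsequence, $[z_j,z_{j+1}]\subset\partial\om$. If $p<5/2$, then also $z_j\in\partial\Om$.
\end{proposition}

\begin{proof}
We treat $j=0$, the other indices being identical.

\textbf{\textit{Cutting off a cap.}} Let $x_*$ be such that $x_*X+Y$ takes the same value at $z_0$ and $z_1$; then $x_*\to1$. The \emph{height} of a point is $x_*(X-X_0)+Y-Y_0$. Let $H$ be the maximal height in $\om$, and suppose that $H>0$ along a further subsequence. Remove from $\om$ the cap of points of positive height. The resulting function $\tilde f$ equals $\max(xX_0+Y_0,\,xX_1+Y_1)$ on $[0,2]$ and $f_\om$ elsewhere, and $\Delta>0$ is the area of the cap. The function $\varphi:=f_\om-\tilde f=\tilde u-u_\eps$ is nonnegative and tends uniformly to $0$.

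Fix $\eta\in(0,1)$, and let $H_\pm$ be the heights of support points at $1\pm\eta$. If $(X,Y)$ is a support point at $x\in(0,x_*]$, then $X_0\le X\le X_1$. So $\varphi(x)=x(X-X_0)+Y-Y_0$ is at most the height of that point. The same bound holds for $x\in[x_*,2)$, using $z_1$. Moreover, $\varphi$ is convex on each side of $x_*$ and vanishes at $0$ and $2$. Hence
$$\varphi\le H,\qquad\text{and}\qquad\varphi(s)+\varphi(2-s)\le\frac{s\,(H_-+H_+)}{1-\eta}\quad\text{for }s\in[0,1-\eta].$$
The cap contains a triangle with base $[z_0,z_1]$ and height $H$. It also contains a trapezoid with vertical sides of lengths $H_-$ and $H_+$, at horizontal distance $2+o(1)$ from each other. Thus
$$\max(H,\ H_-+H_+)\le(1+o(1))\,\Delta .$$
Since $g(2-s)=g(s)$, the left side of \eqref{eq:local} is at most
$$\int_0^2(g+o(1))\,\varphi\le\Big(2\eta\max g+\frac1{1-\eta}\int_0^1s\,g(s)\,ds+o(1)\Big)\Delta .$$
For small $\eta$ this contradicts \eqref{eq:local}, by Proposition \ref{prop:cell}(3). So $H=0$, which is the first assertion. Applying it to the neighbouring indices, we see that each $z_j$ is a corner between two segments, with normal cone $x\in[2j-1+o(1),\,2j+1+o(1)]$.

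\textbf{\textit{Pushing a vertex.}} Suppose that $z_0$ is interior to $\Om$ along a further subsequence. Let $\tilde\om$ be the convex hull of $\om$ and $(X_0,Y_0+t)$. We take $t=t_\eps\to0$ positive and so small that $\tilde\om\subset\Om$ and only the two sides adjacent to $z_0$ move. Then
$$\Delta=-\frac t2(X_1-X_{-1})=-(2+o(1))\,t .$$
We have $\tilde u\le u_\eps$ everywhere, and $\tilde u=u_\eps-t$ on the normal cone of $z_0$. So the left side of \eqref{eq:local} is at most $-t\,(2\int_0^1g+o(1))$. It follows that $\int_0^1g\le1$, which is false for $p<5/2$ by Proposition \ref{prop:cell}(2).
\end{proof}

\begin{proof}[End of the proof of Theorem \ref{th:main}]
The sequences of solutions and angles were arbitrary, and the angle before the shift lies in the normal cone of $z_{-1}$, $z_0$ or $z_1$. Arguing by contradiction, we obtain the following for all small $\eps$. Every angle $\theta$ lies in the normal cone of a corner of $\om$ whose exterior angle is $(2+o(1))\delta(\theta)$, uniformly in $\theta$. If $p<5/2$, this corner lies on $\partial\Om$.

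Thus $\om$ is a polygon, which is inscribed if $p<5/2$. The integral of $1/(2\delta)$ over each normal cone is $1+o(1)$, and summing gives \eqref{eq:N}. Finally, $\dist(\om,\partial\Om)=\min w$. Proposition \ref{prop:blowup}, applied at minimum points of $w$ and of $\rho$, gives $\min w=(a+o(1))\min(\rho\delta^2)$. For $p>5/2$ this is \eqref{eq:dist}.
\end{proof}

\subsection{Proof of Theorem \ref{th:disk}}
Now $\Om$ is the unit disk centred at the origin. We keep the notation \eqref{eq:scales}, so $\delta^2=\eps/(2\pi\mu)$ is constant. To a gap $w$ we attach the profile $u(x)=w(\delta x)/\delta^2$, of period $T=2\pi/\delta$. For parameters $\gamma>0$ and $e\in\R$, let
$$W(t):=\gamma G(t)-t+\frac{\delta^2t^2}2+e,\qquad\tilde L(u):=W(u)-\frac12u'^2 .$$
By \eqref{eq:G},
\begin{equation}\label{eq:exactL}
\delta^3\int_0^T\tilde L(u)=\frac\gamma\lambda E(w)-D(w)+2\pi\delta^2e .
\end{equation}
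Hence, \emph{for every choice of $\gamma$ and $e$}, a solution minimizes $\int_0^T\tilde L(u)$ among the convex subsets of area $c$.

A vertex at distance $1-\delta^2b$ from the centre corresponds to the function
$$u_b(x):=\delta^{-2}\big(1-(1-\delta^2b)\cos\delta x\big),$$
which is $b+x^2/2+O(\delta^2)$ in $C^1$ for bounded $b$ and $x$. Set $\Psi(b,y):=\int_0^y\tilde L(u_b)$.

Let $P_N$ be a centred regular $N$-gon of area $c$. Write its circumradius as $1-\delta^2b_N$ and put $y_N:=\pi/(N\delta)$. It is contained in $\Om$ exactly when $b_N\ge0$, and then its profile satisfies $\int_0^T\tilde L=2N\Psi(b_N,y_N)$. Expanding the relation $(1-\delta^2b_N)^2A_N=\pi(1-2\mu\delta^2)$ gives, for bounded $y_N$,
\begin{equation}\label{eq:bN}
b_N+y_N^2/3=\mu+O(\delta^2).
\end{equation}

From now on $u$ is the profile of a solution $\om$, and $\mathcal E:=\int_0^TL(u)\ge0$.

\begin{proposition}\label{prop:excess}
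We always have $\mathcal E=O(1)$. In cases (1) and (2) of Theorem \ref{th:disk}, $\mathcal E=O(\delta)$.
\end{proposition}

\begin{proof}
Take $(\gamma,e)=(1,\mu/q)$, so that $L\le\tilde L$. Comparison with $P_N$ gives
$$\mathcal E\le2N\big(\Phi(b_N,y_N)+O(\delta^2)\big)$$
whenever $b_N\ge0$ and $y_N$ is bounded. For $N=\lceil\pi/\delta\rceil+1$, both $1-y_N$ and $b_N-a$ lie between $\delta/C$ and $C\delta$, by \eqref{eq:bN}. Then $\Phi(b_N,y_N)=O(\delta)$. If $p>5/2$, this improves to $O(\delta^2)$, since $(a,1)$ is an interior minimum near which $\Phi$ is smooth.

In case (2) we use the given $N$, which is comparable to $1/\delta$. We have $0\le\delta^2b_N\le CN^{-4}$. Thus $b_N=O(\delta^2)$ and, by \eqref{eq:bN}, $y_N=1+O(\delta^2)$. Again $\Phi(b_N,y_N)=O(\delta^2)$.
\end{proof}

\begin{proof}[Proof of assertions (1) and (2)]
Let $\eta\to0$ so slowly that $\mathcal E/V_\eta\to0$, and call the $\eta$-regular branches simply regular. By \eqref{eq:interval}, they cover the circle $\R/T\Z$ up to a set of measure $o(1)$. Since $\sqrt{2u}$ is $1$-Lipschitz, $u$ is uniformly bounded, and the regular branches are alternately increasing and decreasing. Their number is therefore even, say $2n$. We have $y_n=T/(2n)\to1$, and $b_n\to a$ by \eqref{eq:bN}.

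\textbf{\textit{The polygon $P_n$ is contained in $\Om$.}} In case (1), this follows from $a>0$. In case (2), we show that $n=N$ by computing one integral in two ways. From $D(w)=\eps$, $\mu=1/3$ and $T=2Ny_N=2N+O(\delta)$, we get
$$\int_0^T\Big(1-u-\frac{u'^2}2\Big)=\frac23T+O(\delta)=\frac43N+o(1).$$
On a regular branch $B$ we have $u=b+Z^2/2$, $u'=ZZ'$ and $\int_B(1-|Z'|)=|B|-y$. Therefore
\begin{align*}
\int_B\Big(1-u-\frac{u'^2}2\Big)&=y-by-\frac{y^3}3+O(|B|-y)\\
&=\frac23+O\big(b+(y-1)^2+|B|-y\big).
\end{align*}
Near $(0,1)$ we have $b+(y-1)^2\le C\Phi(b,y)$, because $\partial_b\Phi(0,1)=\int_0^1g-1>0$ and $\Phi(0,y)=\frac y3(y^{2p}/p-y^2+1/q)$. By \eqref{eq:branch}, the errors add up to $O(\mathcal E)$. The rest of the circle contributes $o(1)$. So the integral also equals $\frac43n+o(1)$, and $n=N$.

\textbf{\textit{Choice of the parameters.}} We choose $(\gamma,e)$ so that $\nabla\Psi(b_n,y_n)=0$. This is a triangular linear system. As $\delta\to0$ it converges to
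$$\gamma\int_0^1g=1,\qquad e=a+1-\gamma G(a+\tfrac12).$$
So $(\gamma,e)$ is well defined and converges to the solution $(\gamma_0,e_0)$ of the limit system. We claim that for $(\delta,\gamma,e)=(0,\gamma_0,e_0)$, the function $W$ is positive on $[0,\infty)$ and the Hessian of $\Psi$ at $(a,1)$ is positive definite.

In case (1), $(\gamma_0,e_0)=(1,\mu/q)$ because $\nabla\Phi(a,1)=0$, and the claim is part of Proposition \ref{prop:cell}. In case (2), we find
$$W(s^2/2)=\frac{2p-1}{2p}s^{2p}-\frac{s^2}2+\frac1{2p}.$$
Its minimum is $\frac1{2p}\big(1-(p-1)(2p-1)^{-1/(p-1)}\big)$. This is positive, since
$$(2p-1)^{1/(p-1)}\ge2^{2/3}>3/2>p-1 .$$
The Hessian is
$$\begin{pmatrix}\dfrac{(2p-1)(2p-2)}{2p-3}&2p-2\\[3mm]2p-2&2p-3\end{pmatrix}.$$
Its diagonal entries are positive and its determinant is $2p-2$, which proves the claim.

For small $\delta$ we have $u_b(x)\ge x^2/4$ on $[0,2]$, and $x^{2p-4}$ is integrable there since $p>3/2$. By dominated convergence, the Hessian of $\Psi$ is continuous in $(\delta,\gamma,e,b,y)$ near the limit point, up to $b=0$. Thus, for small $\eps$, $\Psi$ is strictly convex on a fixed convex neighbourhood of $(a,1)$ in $\{b\ge0\}$, and $(b_n,y_n)$ is its only minimizer there. Moreover $W(u)\ge1/C$.

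\textbf{\textit{Comparison with $P_n$.}} Let $B$ be a regular branch, say an increasing one, and let $h=h_\om>0$. On the corresponding arc,
$$d(h^2+h'^2)=(h'_++h'_-)(h''+h)\le0$$
as measures. Hence $h^2+h'^2\le(1-\delta^2b)^2$ there. If we define $\tilde Z\in[0,\pi/(2\delta))$ by $u=u_b(\tilde Z)$, this says that $0\le\tilde Z'\le1$. As in \eqref{eq:identity},
$$\tilde L(u)=\tilde L(u_b)(\tilde Z)\,\tilde Z'+(1-\tilde Z')\Big(W(u)+\frac12u_b'(\tilde Z)^2\,\tilde Z'\Big).$$
Since $(b,\sup_B\tilde Z)\to(a,1)$ uniformly over the regular branches, we obtain
$$\int_B\tilde L(u)\ge\Psi(b,\sup_B\tilde Z)\ge\Psi(b_n,y_n).$$
Equality requires $\tilde Z'=1$, $b=b_n$ and $|B|=y_n$. Outside the regular branches, $|u'|=o(1)$ by Proposition \ref{prop:branch}, so $\tilde L(u)>0$ there. Summing, we get
$$\int_0^T\tilde L(u)\ge2n\,\Psi(b_n,y_n),$$
with equality only if $\om$ is a rotation of $P_n$. By \eqref{eq:exactL} and the optimality of $\om$, equality holds. In case (1), formulas \eqref{eq:N} and \eqref{eq:dist} restate that $y_n\to1$ and $b_n\to a$.
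\end{proof}

\begin{proof}[Proof of assertion (3)]
Suppose that $\om$ lies in the open disk along a sequence $\eps\to0$, and write $h=h_\om$.

\textbf{\textit{The set $\om$ is a polygon.}} This is contained in \cite[Theorem 2]{FFZ}; we recall the argument, which comes from \cite{LN,LNP}. If the measure $\nu=h''+h$ had infinite support, there would be nonzero functions $\varphi$, supported in arbitrarily short arcs, with $|\varphi''+\varphi|\le\nu$ and $\int\varphi\,d\nu=\int w^{p-1}\varphi=0$. Replacing $h$ by $h+t\varphi$ lowers the area by $\frac{t^2}2\int(\varphi'^2-\varphi^2)$ and changes $E$ by $O(t^2\int\varphi^2)$. A dilation restores the area and lowers $E$ by at least a fixed multiple of the area restored. By Poincar\'e's inequality on a short arc, this contradicts optimality.

\textbf{\textit{First order condition.}} The area and $E$ are smooth functions of the vertices, which can move freely. So there is a multiplier $\Lambda$ such that $\Lambda E+|\om|$ is critical. Testing with dilations and using \eqref{eq:G} gives
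$$2|\om|=\Lambda p\int_0^{2\pi}w^{p-1}h=\Lambda\lambda\int_0^{2\pi}G'(w/\delta^2)\,h .$$
In particular $\Lambda>0$. Let $\eta\to0$ so slowly that $\mathcal E/V_\eta=o(T)$. By \eqref{eq:interval} there are $(1+o(1))T$ branches that are $\eta$-regular. On each of them,
$$\int_BG'(u)\ge\int_BG'(Z^2/2)\,|Z'|=\int_0^1g+o(1).$$
Since $h\to1$ uniformly and $|\om|\to\pi$, we get $\Lambda\lambda\le(1+o(1))/\int_0^1g$. At the top of any of these branches we have $u=\frac12+o(1)$. Because $p<3/2$, at such a point
\begin{equation}\label{eq:top}
\Lambda p\,w^{p-1}=\Lambda\lambda\,G'(u)\le\frac{g(1)}{\int_0^1g}+o(1)=2p-1+o(1)<2h .
\end{equation}
Between the normals of consecutive sides, $w''=h>0$. So each top is the normal of a side, and at least three sides satisfy \eqref{eq:top}.

\textbf{\textit{Second order condition.}} We vary the central angles, as in \cite[Theorem 2.9]{BH}. Keep fixed the distances $R_i$ of the vertices to the origin. Let $\vartheta_i$ be the angle subtended by the side joining the vertices $i$ and $i+1$, and let $\alpha_i$ be the signed angle from vertex $i$ to the normal of that side. The distance of its line to the origin is $h_i=R_i\cos\alpha_i=R_{i+1}\cos(\vartheta_i-\alpha_i)$. Its length is $l_i=l_i^-+l_i^+$, where $l_i^-=R_i\sin\alpha_i$ and $l_i^+=R_{i+1}\sin(\vartheta_i-\alpha_i)$. We have $\Lambda E+|\om|=\sum_iF_i(\vartheta_i)$, with
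$$F_i=\Lambda\int_0^{\alpha_i}(1-R_i\cos s)^pds+\Lambda\int_0^{\vartheta_i-\alpha_i}(1-R_{i+1}\cos s)^pds+\frac{R_iR_{i+1}}2\sin\vartheta_i .$$
Differentiating gives $F_i'=\Lambda(1-h_i)^p+\frac12R_iR_{i+1}\cos\vartheta_i$ and $dh_i/d\vartheta_i=-l_i^-l_i^+/l_i$. Hence
$$F_i''=\Lambda p(1-h_i)^{p-1}\frac{l_i^-l_i^+}{l_i}-\frac{h_il_i}2\le\frac{l_i}4\Big(\Lambda p(1-h_i)^{p-1}-2h_i\Big).$$
This is negative for three sides, by \eqref{eq:top}. Varying their angles with fixed sum yields a two-dimensional space on which the Hessian of $\Lambda E+|\om|$ is negative definite. But at a constrained minimum this Hessian is nonnegative on a hyperplane, namely the kernel of the differential of the area. This is a contradiction.
\end{proof}

\subsection{Proof of Theorem \ref{th:ground}}
Let $u$ be a ground state. Here $C$ may depend on $u$.

\textbf{\textit{The total energy is finite.}} Let $R_0=\sqrt{2\|u\|_\infty}$ and let $R$ be large. At each of the points $\pm R$, choose a parabola with second derivative $1$ that touches $u$ from above. Let $\hat u$ be the minimum of these two parabolas on $[-R,R]$, and $\hat u=u$ elsewhere. Then $\hat u\ge0$ and $\hat u''\le1$. The function
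$$v(x):=\min\Big\{\hat u(x),\ a+\tfrac12\dist\big(x,\,2\Z\cap[-R+R_0,R-R_0]\big)^2\Big\}$$
is a profile equal to $u$ outside $[-R,R]$. It is bounded independently of $R$, and so is $v'$ by \eqref{eq:grad}. It coincides with $U$ on $[-R+C,R-C]$, and the integral of $L(U)$ over a period is $2\Phi(a,1)=0$. Thus
$$\int_{-R}^RL(u)\le\int_{-R}^RL(v)\le C .$$
By \eqref{eq:interval}, for every $\eta>0$ the $\eta$-regular branches cover $\R$ up to a set of finite measure. In particular, all branches are bounded. There are also sequences of bottoms of branches, $x^-\to-\infty$ and $x^+\to+\infty$, along which $u(x^\pm)\to a$.

\textbf{\textit{The total energy is zero.}} Let $n$ be an integer nearest to $(x^+-x^-)/2$, and let
$$y:=\frac{x^+-x^-}{2n}=1+O(1/n).$$
Put $b_0=u(x^-)$, $b_n=u(x^+)$ and $b_i=a$ for $0<i<n$. Define
$$v(x):=\min_{0\le i\le n}\Big(b_i+\tfrac12(x-x^--2iy)^2\Big)\quad\text{on }[x^-,x^+],$$
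and $v=u$ elsewhere. Far along the sequences, $v$ is continuous, and its derivative from inside $[x^-,x^+]$ vanishes at $x^\pm$. Since $u'_+\le0\le u'_-$ at these points, $v$ is a profile. The function $\Phi(a,\cdot)$ is smooth near $1$ and has its minimum $0$ there. Hence
$$\int_{x^-}^{x^+}L(u)\le\int_{x^-}^{x^+}L(v)=2n\,\Phi(a,y)+o(1)=O(1/n)+o(1)\longrightarrow0 ,$$
where $o(1)$ accounts for replacing $b_0$ and $b_n$ by $a$.

\textbf{\textit{Conclusion.}} The points $x^\pm$ belong to no branch. So the integral on the left is the sum of the nonnegative contributions of the branches and of their complement, and each contribution must vanish. The complement therefore has measure zero. By \eqref{eq:branch} and Proposition \ref{prop:cell}, every branch has $b=a$ and $|B|=y=1$, which forces $|Z'|=1$. Thus $\R$ is tiled by unit intervals, on each of which $u$ is half of a parabolic arc of $U$. By continuity, increasing and decreasing halves alternate, and $u$ is a translate of $U$. \qed

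\section{Conclusions and perspectives}\label{s:conclusion}
For smooth containers of positive curvature other than the disk, and nearly full areas, contact is governed by the single exponent $5/2$. The following points are not settled here.

\begin{itemize}
\item \textbf{The critical exponents.} For $p=5/2$ and $\Om$ not a disk, our proof shows that the vertices lie within $o(\eps)$ of $\partial\Om$, but does not decide whether they touch it. In the disk, we leave contact open for $p=3/2$ and $p=5/2$.
\item \textbf{The disk for small $p$.} For $1<p<3/2$ we prove that there is contact, but not that every vertex is on the circle. It is natural to expect that, for nearly full areas, the solutions are those found for $p=1$ in \cite{Bo}: inscribed polygons whose sides are all equal except possibly for one shorter side.
\item \textbf{Higher dimensions.} The decomposition into branches is specific to functions of one variable. We do not know whether there is a critical exponent independent of the container in dimension three or more.
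\end{itemize}

\end{document}
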